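\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\vec X}
\newcommand{\Xt}{\widetilde{\vec X}}
\newcommand{\Id}{\vec I}
\newcommand{\Pj}{\vec P}
\newcommand{\Gam}{\bm\Gamma}
\newcommand{\wopt}{\vec w^*}
\newcommand{\hyp}{\widehat{\vec w}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
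\newcommand{\Split}{\mathsf{Split}}
\newcommand{\err}{\frac1N\|\X(\hyp-\wopt)\|^2}

\title{Sparse Linear Regression on Random Supports\\ Needs Only $O(k\log d)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression we observe a design matrix $\X\in\R^{N\times d}$ and labels $\vec y=\X\wopt+\bm\xi$, where $\wopt$ has $k$ non-zero entries, and we seek a vector with small prediction error. Exhaustive search reaches constant error from $O(k\log d)$ samples, in time $d^{\Theta(k)}$. Chandrasekaran, Meka and Stavropoulos showed that polynomial time is enough for every design when the support of $\wopt$ is uniformly random. Their bound asks for about $(k^4+k^2\log d)(\log\log\kappa)^2$ samples, where $\kappa$ is a condition number.

We show that $O(k\log d)$ samples suffice in the same model, for every design and every choice of coefficients. This matches the information-theoretic limit up to a constant factor. The algorithm runs in polynomial time for $k$ up to order $e^{\sqrt{\log d}}$, and in time $d^{O(\log k)}$ for all $k$.

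We also show that the support can be far from uniform. A deterministic algorithm, polynomial-time for all $k$, succeeds with $O(k^2+k\log d)$ samples under any unknown support distribution whose pair probabilities are at most a constant times the uniform ones. Such a distribution can have entropy as low as $2\log d$.
\end{abstract}

\section{Introduction}
The input to \emph{sparse linear regression} (SLR) is a design matrix $\X\in\R^{N\times d}$ and a label vector
\[
\vec y=\X\wopt+\bm\xi .
\]
The unknown $\wopt\in\R^d$ has at most $k$ non-zero entries, and the noise $\bm\xi$ is $\sigma$-sub-gaussian. An algorithm returns a vector $\hyp$, which need not be sparse, and is judged by its \emph{prediction error} $\err$.

\paragraph{Computational-Statistical gap}
Trying all supports gives error $O(\sigma^2k\log (d)/N)$, which is essentially the minimax rate \cite{RWY11}. At constant noise level and accuracy, $O(k\log d)$ samples are therefore enough. The search takes time about $d^k$. We ask whether an efficient algorithm can make do with the same number of samples when $\X$ is arbitrary.

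\paragraph{Current lower bounds}
For worst-case supports, finding a \emph{sparse} predictor is hard under various complexity assumptions \cite{Nat95,ZWJ14,FKT15}. Recent work shows that, under a small-set expansion hypothesis, the output sparsity in sparse least squares must grow almost linearly with the condition number \cite{LMW26}. For unrestricted predictors and correlated Gaussian designs, there is evidence that efficient algorithms need about $k^2$ samples \cite{BDT24,KKMR24}. In all of these instances the support is chosen together with the design.

\paragraph{Known algorithms}
The Lasso \cite{Tib96} uses $O(k\log d)$ samples under a restricted eigenvalue condition \cite{BRT09}. Preconditioning and dictionary methods extend its reach to certain structured ill-conditioned designs \cite{KKMR21,KKMR23,KKMR24}. Random supports were first studied for incoherent designs, where a random set of columns, or of prescribed blocks of columns, is nearly orthogonal \cite{Tro08,CP09,BDC15}. Schnass \cite{Sch26} treats coherent dictionaries when the sampled columns are incoherent.

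The closest work is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS25}, who allow an arbitrary design and draw the support uniformly. With probability $1-\delta$ over the support, their polynomial-time algorithm has error
\begin{equation}\label{eq:cms}
O\Big(\sigma\,\log\log\kappa(\X)\cdot\sqrt{\frac{k^4/\delta+k^2\log d}{N}}\Big),
\end{equation}
with $\kappa(\X)$ defined below. They also prove that preconditioners of their type must set aside $\Omega(k^2/\delta)$ coordinates, and they ask whether the assumption on the support can be substantially weakened.

\subsection*{Our results}
We use the normalization of \cite{CMS25}: every column of $\X$ has norm at most $\sqrt N$.

\begin{definition}[Admissible vectors]
Fix a number $\kappa\ge1$, known to the algorithm. A vector $\vec w$ is \emph{admissible} if $\|\X\vec w\|\le\sqrt N$ and $\|\vec w\|\le\kappa$.
\end{definition}

The sparse condition number of \cite{CMS25} is $\kappa(\X)=\max\{\|\vec w\|:\|\vec w\|_0\le k,\ \|\X\vec w\|\le\sqrt N\}$. Taking $\kappa=\kappa(\X)$ makes the second requirement automatic for $k$-sparse vectors and recovers their setting. In our results $\kappa$ affects only the running time.

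\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following guarantee for every $\X$ and every $\delta\in(0,1/2)$. Let $S$ be a uniformly random $k$-subset of $[d]$, and let $\wopt$ be any admissible vector supported on $S$. With probability at least $1-\delta$,
\[
\err\le O\Big(\sigma\sqrt{\frac{(k+\log^5(1/\delta))\log(d/\delta)}{N}}\Big).
\]
The running time is $\poly(N,d,\log\kappa)$ if $k/\delta\le e^{\sqrt{\log d}}$, and $\poly(N,\log\kappa)\cdot d^{O(\log(k/\delta))}$ in general.
\end{theorem}

For constant $\delta$, error $\epsilon$ is reached with
\[
N=O(\sigma^2k\log (d)/\epsilon^2)
\]
samples. For a small constant $\epsilon$, $\sigma\ge1$ and $k\le d^{0.99}$, no estimator can improve on this by more than a constant factor, whatever its running time (Theorem~\ref{thm:lower}). So at constant accuracy, random supports show no computational-statistical gap for $k$ up to order $e^{\sqrt{\log d}}$. This range includes every polylogarithmic sparsity.

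\begin{remark}[Scope]
For larger $k$, Theorem~\ref{thm:main} keeps its sample bound but takes quasi-polynomial time. The dependence on accuracy is $1/\epsilon^2$, as in \cite{CMS25}, whereas exhaustive search achieves $1/\epsilon$.
\end{remark}

The next two theorems address the question of \cite{CMS25} about other support distributions. Their method extends to distributions that the algorithm can sample and that have min-entropy above $(k-1)\log d$. Our algorithms need no access to the distribution beyond a parameter $\Lambda\ge1$.

\begin{theorem}\label{thm:pair}
There is a deterministic algorithm, running in time $\poly(N,d,\log\kappa)$, with the following guarantee for every $\X$ and $\delta\in(0,1/2)$. Let $S$ be a random set of size at most $k$ with $\Pr[i,j\in S]\le\Lambda k^2/d^2$ for all $i\ne j$. Let $\wopt$ be any admissible vector supported on $S$. With probability at least $1-\delta$,
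\[
\err\le O\Big(\sigma\sqrt{\frac{\Lambda k^2/\delta+k\log d}{N}}\Big).
\]
\end{theorem}

Uniform supports have $\Lambda=1$, so Theorem~\ref{thm:pair} improves \eqref{eq:cms} in polynomial time for all $k$ and $\delta$. For prime $d$, we also have $\Lambda=1$ when $S$ is the image of an arbitrary $k$-set under a random invertible affine map of $\mathbb Z_d$. That distribution has entropy at most $2\log d$.

A nearly linear dependence on $k$ returns if larger subsets are controlled too.

\begin{theorem}\label{thm:spread}
Let $S$ be a random set of size at most $k$ that is \emph{spread}, meaning $\Pr[A\subseteq S]\le(\Lambda k/d)^{|A|}$ for all $A\subseteq[d]$. Then Theorem~\ref{thm:main} holds for $S$, with $k$ replaced by $\Lambda k\log(2k)$ in the error bound and by $\Lambda k$ in the statement about running time.
\end{theorem}

\paragraph{Probability of Success}
Our probabilities are taken jointly over the support, the noise and the algorithm's coins. The coefficients may be chosen after seeing $\X$ and $S$. To obtain the two-level form of \cite{CMS25}, use $\delta/10$ in place of $\delta$. By Markov's inequality, the algorithm then succeeds with probability $0.9$ on all but a $\delta$ fraction of supports.

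\section{Notation}
Matrices and vectors are written in bold. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. The matrix $\vec A_T$ consists of the columns of $\vec A$ indexed by $T$. Logarithms are natural, $d\ge2$, and $O(\cdot)$ hides universal constants.

We write $U\sim\mu_p$ when $U$ contains each element of $[d]$ independently with probability $p$. A random vector $\bm\xi$ is $\sigma$-sub-gaussian if $\Pr[|\langle\vec u,\bm\xi\rangle|>x]\le2e^{-x^2/(2\sigma^2)}$ for all $x>0$ and $\|\vec u\|\le1$. Running times count arithmetic operations. We treat spectral decompositions and second-order cone programs as polynomial-time primitives and do not track rounding errors.

\section{Proof Overview}

\subsection{Easy Cases and an Obstacle}
Regression is easy when the signal lies in a known subspace of small dimension. It is also easy when the normalized columns on the support are nearly orthogonal. In that case the coefficients have $\ell_1$-norm $O(\sqrt k)$, and the slow-rate analysis of the Lasso needs $O(k\log d)$ samples. Following \cite{CMS25}, we would like to write the signal as a sum of one part of each kind.

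The obstacle is the example behind their lower bound. Suppose the columns form $g$ mutually orthogonal groups of near-duplicates, with $k\log d\ll g\ll k^2$. We cannot afford one dimension per group. A random support contains two columns from the same group, and the signal may be their normalized difference. We therefore allow dependencies inside small \emph{blocks} of the support and require near-orthogonality only between blocks. The directions hidden inside blocks are added to a dictionary, in the spirit of \cite{KKMR23}.

\subsection{Good Dictionaries and Sparse Linear Regression}
Set
\[
\Xt=\big(\X^\top\X/N+\kappa^{-2}\Id\big)^{1/2}\in\R^{d\times d}.
\]
Then $\kappa^{-2}\Id\preceq\Xt^2\preceq(d+1)\Id$, and every admissible $\vec w$ has $\|\Xt\vec w\|^2\le2$.

\begin{definition}[Preconditioner]
A \emph{preconditioner} is a matrix $\vec 0\prec\vec M\preceq\Id$. Its \emph{cost} is $\tr(\Id-\vec M)$. Given $\vec M$, let $\vec z_1,\dots,\vec z_d$ be the columns of $\vec M^{1/2}\Xt$, which are linearly independent. For $T\subseteq[d]$, let $V_T=\mathrm{span}\{\vec z_j:j\in T\}$ and let $\Pj_T$ be the orthogonal projection onto $V_T$. We call $\vec M$ \emph{$r$-balanced} if
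\[
\E_{T\sim\mu_r}[\Pj_T]\preceq\tfrac12\Id .
\]
\end{definition}

\begin{definition}[Dictionary]
A \emph{$\delta$-dictionary} is a finite list $\cW$ of subspaces of $\R^d$, with prices $c_W\ge\sqrt{\dim W}$ satisfying $\sum_{W\in\cW}e^{-c_W^2}\le\delta$. Define
\[
\|\vec z\|_\cW=\inf\Big\{\sum_Wc_W\|\vec z_W\|:\ \vec z=\sum_W\vec z_W,\ \vec z_W\in W\Big\}.
\]
A set $S$ is \emph{$R$-covered} if $\|\vec z\|_\cW\le R\|\vec z\|$ for all $\vec z\in V_S$.
\end{definition}

Every subset of an $R$-covered set is $R$-covered. Our main technical result covers a random set of expected size $n$ with $R^2$ of order $n\log d$.

\begin{theorem}[Finding a good dictionary]\label{thm:dict}
Let $\delta\in(0,1/2)$, $n\ge\max\{2,\log^5(1/\delta)\}$ and $p=\min\{1,n/d\}$. Given $\X$, a randomized algorithm outputs a number $R$, a preconditioner of cost $O(R^2)$ and a $\delta$-dictionary. With probability at least $1-6\delta$ over its coins and an independent $U\sim\mu_p$, the set $U$ is $R$-covered. Either of the following can be achieved:
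\begin{enumerate}
\item[(a)] $R^2=O(n\log(d/\delta))$, in time $\poly(N,\log\kappa)\cdot d^{O(\log(n/\delta))}$;
\item[(b)] $R^2=O(n\log d+n\log^2(n/\delta))$, in time $\poly(N,d,\log\kappa)\cdot e^{O(\log^2(n/\delta))}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:reg}
Fix a preconditioner of cost at most $m$, a $\delta$-dictionary $\cW$ and a number $R$. A deterministic algorithm, running in time $\poly(N,d,|\cW|,\log\kappa)$, has the following guarantee with probability at least $1-4\delta$ over the noise. For every admissible $\wopt$ supported on an $R$-covered set,
\[
\err\le O\Big(\sigma\cdot\frac{R+\sqrt{m+\log(1/\delta)}}{\sqrt N}\Big).
\]
\end{theorem}

These two statements give the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta'=\delta/11$ and $n=8k+8\log^5(1/\delta')$, so that $\log(n/\delta')=O(\log(k/\delta))$. Apply Theorem~\ref{thm:dict} with $(n,\delta')$, using (b) if $\log^2(k/\delta)\le\log d$ and (a) otherwise. In both cases $R^2=O(n\log(d/\delta))$, and the running time is as claimed.

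By a Chernoff bound, $|U|\ge k$ except with probability $e^{-n/8}\le\delta'$. Given $|U|\ge k$, a uniform $k$-subset of $U$ is a uniform $k$-subset of $[d]$. Hence $S$ is $R$-covered with probability at least $1-7\delta'$. Theorem~\ref{thm:reg} finishes the proof.
\end{proof}

\subsection{Constructing a Good Dictionary}

\paragraph{Balancing spans}
We first shrink the directions that a random set of $O(n\log d)$ columns tends to span. This is a regularized form of Tyler's estimator \cite{Tyl87,SBP14}, or of Forster's transform \cite{For02}, applied to random subspaces as in \cite{AMR08}. Its cost does not depend on $\kappa$. Balancing whole spans also controls the directions that appear only after columns cancel.

\paragraph{Splitting into blocks}
We then partition a random set of about $n$ columns by merging blocks at random, with probability proportional to their overlap. Blocks stay small as long as no direction is favored by the blocks that might form. Conversely, if blocks stay small, a second-moment argument shows that a favored direction would contradict balance. An induction on block size establishes both facts. The resulting blocks have logarithmic size and are nearly orthogonal, and the whole argument loses only one logarithm.

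\paragraph{Avoiding enumeration}
Listing all possible blocks takes time $d^{O(\log n)}$ and gives part (a). For part (b) we build on an observation from \cite{CMS25}: a large coefficient means that a column is close to the span of the rest of the support, and a fresh random set can play the role of that rest. By Harris's inequality, one random set does so for all columns of a block at once with probability $n^{-O(\log n)}$. This set also splits into small blocks, and we put those in the dictionary.

\section{Phase 1: Finding a Balanced Preconditioner}

\begin{theorem}\label{thm:balance}
Let $1/d\le r\le1/64$. A randomized algorithm, running in time $\poly(N,d,\log\kappa,\log(1/\delta))$, outputs a preconditioner of cost at most $32rd$ that is $r$-balanced with probability at least $1-\delta$.
\end{theorem}

We first handle an explicit list of sets.

\begin{lemma}\label{lem:tyler}
Let $T$ be uniform over a given list of subsets of $[d]$. Let $\lambda>0$ satisfy $\lambda\Pr[j\in T]\le1/2$ for all $j$, and put $b=2\kappa^2(d+1)$. In time polynomial in $N$, $d$, $\log\kappa$ and the length of the list, one can deterministically find a preconditioner $\vec M\succeq\Id/b$ with
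\[
\tr(\Id-\vec M)\le\lambda\,\E|T|\qquad\text{and}\qquad\E[\Pj_T]\preceq(2/\lambda)\Id .
\]
\end{lemma}

\begin{proof}
For $\vec K\succ\vec0$ define
\[
\vec Q_T(\vec K)=\Xt_T\big(\Xt_T^\top\vec K^{-1}\Xt_T\big)^{-1}\Xt_T^\top,\qquad F(\vec K)=\Id+\lambda\,\E[\vec Q_T(\vec K)],
\]
with $\vec Q_\emptyset=\vec0$. Inversion reverses $\preceq$, so $\vec Q_T$ and $F$ preserve it. Also $\vec Q_T(2\vec K)=2\vec Q_T(\vec K)$, and
\begin{equation}\label{eq:QP}
\vec K^{-1/2}\vec Q_T(\vec K)\vec K^{-1/2}=\Pj_T\quad\text{when }\vec M=\vec K^{-1}.
\end{equation}
Let $\vec K^*=2\kappa^2\Xt^2$, so $2\Id\preceq\vec K^*\preceq b\Id$. We have $\vec Q_T(\vec K^*)=2\kappa^2\Xt_T\Xt_T^\top$. The assumption on $\lambda$ thus gives $F(\vec K^*)\preceq\Id+\vec K^*/2\preceq\vec K^*$.

Start from $\vec K=\Id$ and replace $\vec K$ by $F(\vec K)$ until $F(\vec K)\preceq2\vec K$. By monotonicity the iterates increase and stay below $\vec K^*$. Each replacement therefore at least doubles the determinant, so there are at most $d\log_2b$ replacements. At the end $\vec K\preceq F(\vec K)\preceq2\vec K$. For $\vec M=\vec K^{-1}$, equation \eqref{eq:QP} turns this into
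\[
\Id\preceq\vec M+\lambda\,\E[\Pj_T]\preceq2\Id .
\]
The trace of the left inequality bounds the cost. The right inequality bounds $\E[\Pj_T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Let $\mathcal N$ be the set of symmetric matrices between $\Id$ and $(b+1)\Id$ with entries in $\frac1{2d}\mathbb Z$. Then $\log|\mathcal N|=O(d^2\log(bd))$. Draw a list of independent sets from $\mu_r$, and write $\widehat\E$ for the average over the list. By Hoeffding's inequality and a union bound, a list of length $\poly(d,\log\kappa,\log(1/\delta))$ has both of the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item Each index lies in at most a $2r$ fraction of the sets.
\item For every $\vec K'\in\mathcal N$, each entry of the projection \eqref{eq:QP} for $\vec K'$ has empirical mean within $1/(16d)$ of its mean under $\mu_r$. Hence $\E[\vec Q_T(\vec K')]\preceq\widehat\E[\vec Q_T(\vec K')]+\vec K'/16$.
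\end{enumerate}
If the first property fails, output $\Id$. Otherwise apply Lemma~\ref{lem:tyler} with $\lambda=16$. This gives $\vec M=\vec K^{-1}$ of cost at most $32rd$ with $\widehat\E[\vec Q_T(\vec K)]\preceq\vec K/8$.

Round the entries of $\vec K$ to the nearest multiples of $1/d$ and add $\Id/2$. The result is some $\vec K'\in\mathcal N$ with $\vec K\preceq\vec K'\preceq\vec K+\Id\preceq2\vec K$. By the second property,
\[
\E[\vec Q_T(\vec K)]\preceq\E[\vec Q_T(\vec K')]\preceq2\,\widehat\E[\vec Q_T(\vec K)]+\vec K/8\preceq\vec K/2 .
\]
By \eqref{eq:QP}, $\vec M$ is $r$-balanced.
\end{proof}

\section{Phase 2: Finding a Good Dictionary}
Fix $p>0$ and an integer $\ell\ge1$, and set
\begin{equation}\label{eq:params}
q=12p,\qquad\rho=2^{-15}/\ell,\qquad r=q/\rho,\qquad\tau=32\rho .
\end{equation}
For disjoint non-empty sets $A,B$ with $|B|\le|A|\le\ell$, define the \emph{overlap}
\[
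\phi(A,B)=\min\Big\{1,\ \frac{\tr(\Pj_A\Pj_B)}{\tau|A|}\Big\}.
\]
For all other pairs set $\phi(A,B)=0$. Order the subsets of $[d]$ by size, breaking ties lexicographically.

\begin{algorithm}[ht]
\caption{$\Split(U)$}\label{alg:split}
\DontPrintSemicolon
\KwIn{A set $U\subseteq[d]$, a preconditioner, and an integer $\ell$}
\KwOut{A partition $\cP$ of $U$}
Let $\cP$ be the partition into singletons, all unexamined\;
\While{$\cP$ has an unexamined block of size at most $\ell$}{
Let $A$ be the first such block, and mark it examined\;
Set $\bar\phi\gets\sum_{B\in\cP}\phi(A,B)$\;
Select at most one $B\in\cP$, choosing each with probability $\phi(A,B)/\max\{1,\bar\phi\}$\;
\If{some $B$ was selected}{Replace $A$ and $B$ by the unexamined block $A\cup B$\;}
}
\end{algorithm}

Call a partition \emph{regular} if its blocks have size at most $\ell$ and, for all choices of $\vec v_C\in V_C$,
\begin{equation}\label{eq:regular}
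\frac12\sum_C\|\vec v_C\|^2\le\Big\|\sum_C\vec v_C\Big\|^2\le\frac32\sum_C\|\vec v_C\|^2 ,
\end{equation}
where $C$ ranges over the blocks. Regularity can be tested by an eigenvalue computation.

\begin{theorem}\label{thm:split}
Suppose $r\le1/64$ and the preconditioner is $r$-balanced. Let $U\sim\mu_p$ and $\cP=\Split(U)$.
\begin{enumerate}
\item The partition $\cP$ is regular with probability at least $1-2de^{-\ell}$.
\item Let $t\ge1$ and $\delta\in(0,1)$. With probability at least $1-24pd\cdot6^{-t}-\delta$, all blocks have size at most $t$ and $\sum_{C\in\cP}|C|^4\le12pd+t^4\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of Algorithm~\ref{alg:split}}
We assume the hypotheses of Theorem~\ref{thm:split} throughout this subsection. Define weights on non-empty sets by $\omega(\{j\})=1$ and, for $|C|\ge2$,
\begin{equation}\label{eq:omega}
\omega(C)=\sum_{(A,B):\,A\sqcup B=C}\phi(A,B)\,\omega(A)\,\omega(B).
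\end{equation}
Thus $\omega(C)$ is the sum, over all trees of ordered merges that build $C$, of the product of the overlaps along the tree. It vanishes when $|C|>2\ell$. Put $a(C)=(2p)^{|C|}\omega(C)$.

We treat blocks as the polymers of a hard-core gas. Bounding the weight of polymers that meet a fixed set, and comparing with an independent process, are standard devices in that subject \cite{KP86,FFG01}.

\begin{claim}\label{claim:row}
Every $C\in\cP$ with $|C|\le\ell$ satisfies
\[
\sum_{D\in\cP\setminus\{C\},\ |D|\le|C|}\tr(\Pj_C\Pj_D)\le\tau|C| .
\]
\end{claim}

\begin{proof}
A merge creates a block larger than the one under examination, so blocks are examined in increasing order. Each $D$ in the sum is a singleton or was created while a block smaller than $C$ was examined. It was therefore present when $C$ was examined. No merge took place at that step, so $\bar\phi<1$. In particular no overlap was truncated at $1$, and the claim follows.
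\end{proof}

\begin{lemma}[Domination]\label{lem:dom}
Let $\mathcal A$ be a family of non-empty sets. Condition on any event of positive probability determined by $\cP\setminus\mathcal A$. Then $\cP\cap\mathcal A$ can be coupled to lie inside a random family that contains each $C\in\mathcal A$ independently with probability $\min\{1,a(C)\}$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be a partition of a set $U'$ disjoint from $C$. Take a run of $\Split(U'\cup C)$ with output $\mathcal Q\cup\{C\}$, and delete the steps that examine subsets of $C$. The order of examination is fixed, so what remains is a run of $\Split(U')$ with output $\mathcal Q$.

At each remaining step, $\bar\phi$ can only have decreased. The probability of that step, which is $\phi(A,B)/\max\{1,\bar\phi\}$ or $\max\{0,1-\bar\phi\}$, can only have increased. The probabilities of the deleted steps multiply to at most the product of the overlaps along the merge tree of $C$. The original run is determined by this tree and the shorter run. Summing over both, and using $p/(1-p)\le2p$, gives
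\[
\Pr[\cP=\mathcal Q\cup\{C\}]\le a(C)\Pr[\cP=\mathcal Q].
\]
So $C$ belongs to $\cP$ with probability at most $a(C)$, even given the membership of all other sets. Revealing the sets of $\mathcal A$ one at a time yields the coupling.
\end{proof}

The next lemma is the only place where balance is used.

\begin{lemma}[No favored direction]\label{lem:gamma}
The matrix $\Gam=\sum_Cq^{|C|}\omega(C)\Pj_C$ satisfies $\Gam\preceq2\rho\Id$ and $\tr\Gam\le2qd$.
\end{lemma}

\begin{proof}
Let $\Gam_s$ be the part of the sum with $|C|\le s$. For $J\subseteq[d]$ define
\[
\pi_J(C)=\rho^{|C\cap J|}q^{|C\setminus J|}\omega(C),\qquad
\Psi_s(J)=\sum_{C\cap J\ne\emptyset,\ |C|\le s}|C|\,\pi_J(C).
\]
We prove the following for $s=0,\dots,2\ell$ by induction:
\[
\text{(i) }\ \tr\Gam_s\le2qd;\qquad
\text{(ii) }\ \Psi_s(J)\le2\rho|J|\ \text{ whenever }|J|\le2\ell;\qquad
\text{(iii) }\ \Gam_s\preceq2\rho\Id .
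\]
The case $s=0$ is trivial. Assume all three statements for $s-1$. The definition of $\phi$ gives
\begin{equation}\label{eq:phi}
|A\cup B|\,\phi(A,B)\le\min\big\{(2/\tau)\tr(\Pj_A\Pj_B),\ 2|A||B|\big\}.
\end{equation}

\emph{Proof of (i).} We have $\tr\Pj_C=|C|$, and singletons contribute $qd$. By \eqref{eq:omega} and \eqref{eq:phi},
\[
\tr\Gam_s\le qd+(2/\tau)\tr(\Gam_{s-1}^2)\le qd+(4\rho/\tau)\cdot2qd\le2qd .
\]

\emph{Proof of (ii).} Singletons contribute $\rho|J|$. Expand the other terms by \eqref{eq:omega}. The pairs $(A,B)$ in which exactly one part $D$ meets $J$ contribute at most
\[
2\cdot\frac2\tau\sum_{D\cap J\ne\emptyset,\ |D|<s}\pi_J(D)\tr(\Pj_D\Gam_{s-1})\le\frac{8\rho}\tau\Psi_{s-1}(J)=\frac14\Psi_{s-1}(J).
\]
The pairs in which both parts meet $J$ contribute at most $2\Psi_{s-1}(J)^2$. This is at most $\frac14\Psi_{s-1}(J)$, since $\Psi_{s-1}(J)\le4\rho\ell\le1/8$. Hence $\Psi_s(J)\le\rho|J|+\frac12\Psi_{s-1}(J)\le2\rho|J|$.

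\emph{Proof of (iii).} Let $\vec u$ be a unit top eigenvector of $\Gam_s$, with eigenvalue $g$, and write $\vec u_C=\Pj_C\vec u$. All sums below run over sets of size at most $s$. For $T\sim\mu_r$ consider
\[
\vec v=\sum_{C\subseteq T}\rho^{|C|}\omega(C)\,\vec u_C\ \in V_T .
\]
Since $\rho r=q$, we have $\E[\vec v]=g\vec u$. Thus $g=\E\langle\Pj_T\vec u,\vec v\rangle$. Cauchy--Schwarz and balance give $g^2\le\frac12\E\|\vec v\|^2$.

The events $C\subseteq T$ and $D\subseteq T$ are independent when $C$ and $D$ are disjoint. Otherwise their covariance lies in $[0,r^{|C\cup D|}]$. Therefore
\[
\E\|\vec v\|^2\le g^2+\sum_{C\cap D\ne\emptyset}\rho^{|C|+|D|}r^{|C\cup D|}\omega(C)\omega(D)\,\|\vec u_C\|\|\vec u_D\| .
\]
The coefficient of $\|\vec u_C\|\|\vec u_D\|$ is symmetric in $C,D$ and equals $q^{|C|}\omega(C)\pi_C(D)$. Apply the inequality
\[
2\|\vec u_C\|\|\vec u_D\|\le\frac{|D|}{|C|}\|\vec u_C\|^2+\frac{|C|}{|D|}\|\vec u_D\|^2
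\]
and then (ii) for $s$. The sum is at most
\[
\sum_Cq^{|C|}\omega(C)\|\vec u_C\|^2\,\frac{\Psi_s(C)}{|C|}\le2\rho\,\vec u^\top\Gam_s\vec u=2\rho g .
\]
So $2g^2\le g^2+2\rho g$, which gives $g\le2\rho$.
\end{proof}

To prove near-orthogonality we combine decoupling with a matrix Chernoff bound, as is done for incoherent dictionaries \cite{BT87,Tro08,CD12}. We use the following result.

\begin{theorem}[{\cite[Lemma 3.4]{Tro12}}]\label{thm:tropp}
Finitely many independent random symmetric matrices $\vec Y_i$ satisfy
$\E\tr\exp(\sum_i\vec Y_i)\le\tr\exp(\sum_i\log\E e^{\vec Y_i})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
We start with the second part. Since $a(C)=6^{-|C|}q^{|C|}\omega(C)$, Lemmas~\ref{lem:dom} and~\ref{lem:gamma} give
\begin{equation}\label{eq:tail}
\Pr[\text{some block has size}>t]\le6^{-t}\tr\Gam\le24pd\cdot6^{-t}.
\end{equation}
As $s^36^{-s}\le1/4$ for all integers $s\ge1$, we also have $\sum_C|C|^4a(C)\le6pd$. Let $Z$ be the sum of $|C|^4$ over blocks of size at most $t$. Lemma~\ref{lem:dom} and the bound $e^x\le1+2x$ on $[0,1]$ give $\E e^{Z/t^4}\le e^{12pd/t^4}$. Markov's inequality completes the second part.

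For the first part, \eqref{eq:tail} shows that a block of size above $\ell$ occurs with probability at most $de^{-\ell}$. Let $\cP'$ be the set of blocks of size at most $\ell$. For each set $C$, fix a matrix $\vec O_C$ whose columns are an orthonormal basis of $V_C$. Let $\vec G=(\vec O_D^\top\vec O_C)_{D,C\in\cP'}$. It remains to show that $\|\vec G-\Id\|\le1/2$ except with probability $de^{-\ell}$.

\emph{Decoupling.} Give every subset of $[d]$ an independent uniform color $\chi\in\{0,1\}$. Let $\cP_0$ and $\cP_1$ be the color classes of $\cP'$. Define $\eta(s',s)$ to be $1$ if $s'<s$, $1/2$ if $s'=s$, and $0$ if $s'>s$. Let $\vec H$ have $(D,C)$ block $\eta(|D|,|C|)\vec O_D^\top\vec O_C$ for $D\in\cP_0$ and $C\in\cP_1$, and zero blocks elsewhere. Comparing blocks shows that $\vec G-\Id=4\,\E_\chi[\vec H+\vec H^\top]$. Hence
\begin{equation}\label{eq:decouple}
\|\vec G-\Id\|^2\le64\,\E_\chi\|\vec H\|^2 .
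\end{equation}

\emph{Exponential moment.} Condition on $\chi$ and $\cP_0$. If $\cP_0$ is empty then $\vec H=\vec0$, so suppose it is not. Let $\vec O$ be the concatenation of the $\vec O_D$ for $D\in\cP_0$. Let $\vec E_s$ be the diagonal contraction that scales the coordinates of $D$ by $\eta(|D|,s)$. For each set $C$ of color $1$ put
\[
\vec Y_C=\vec E_{|C|}\vec O^\top\Pj_C\vec O\vec E_{|C|}\succeq\vec0 .
\]
Then $\|\vec H\|^2=\|\sum_{C\in\cP_1}\vec Y_C\|$. Let $\mathcal A$ be the family of sets $C$ of color $1$ with $\tr\vec Y_C\le\tau|C|$. This family is fixed by the conditioning, and it contains $\cP_1$ by Claim~\ref{claim:row}. By Lemma~\ref{lem:dom}, $\|\vec H\|^2$ is stochastically dominated by $\|\sum_{C\in\mathcal A}\zeta_C\vec Y_C\|$, where the $\zeta_C$ are independent Bernoulli variables with $\E\zeta_C\le a(C)$.

Since $e^x-1\le xe^x$ for $x\ge0$, every $C\in\mathcal A$ satisfies
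\[
\log\E e^{\zeta_C\vec Y_C/\tau}\preceq a(C)e^{|C|}\vec Y_C/\tau\preceq2^{-|C|}q^{|C|}\omega(C)\vec Y_C/\tau .
\]
By Lemma~\ref{lem:gamma}, the right-hand sides sum to at most
\[
\frac1\tau\sum_{s\ge1}2^{-s}\,\vec E_s\vec O^\top\Gam\vec O\vec E_s\preceq\frac{2\rho\|\vec O\|^2}\tau\Id .
\]
These matrices have dimension at most $d$, and $\|\vec O\|^2\le\|\vec G\|$. Applying Theorem~\ref{thm:tropp} and then removing the conditioning, we obtain
\[
\E\exp\big((\|\vec H\|^2-2\rho\|\vec G\|)/\tau\big)\le d .
\]

\emph{Conclusion.} Apply Jensen's inequality in $\chi$ and Markov's inequality in $\cP$. Except with probability $de^{-\ell}$, we get $\E_\chi\|\vec H\|^2\le2\rho\|\vec G\|+\tau\ell$. By \eqref{eq:params} and \eqref{eq:decouple}, the number $x=\|\vec G-\Id\|$ then satisfies $x^2\le(1+x)/256+1/16$. This forces $x\le1/2$.
\end{proof}

\subsection{From Blocks to a Dictionary}
We need Harris's inequality \cite{Har60}. It states that if each of the events $\mathcal E_1,\dots,\mathcal E_s$ is preserved under taking supersets, then $\mu_p(\bigcap_i\mathcal E_i)\ge\prod_i\mu_p(\mathcal E_i)$.

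\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Set $t=\lceil\log(24n/\delta)\rceil$ and $\alpha=\delta/(nt)$. Take
\[
\ell=\lceil\log(2d/\delta)\rceil\ \text{ for (a)},\qquad
\ell=\lceil\log(4d/\alpha^t)\rceil=O(\log d+t^2)\ \text{ for (b)}.
\]
In both cases $2de^{-\ell}\le\delta$. It suffices to achieve cost $O(n\ell)$ and to take $R^2$ to be a large constant times $n\ell$. Define $r$ by \eqref{eq:params}. If $r>1/64$, then $d=O(n\ell)$. In that case output $\vec M=\Id$ and the single subspace $\R^d$ with price $\sqrt{d+\log(1/\delta)}$, which covers every set.

Otherwise $p=n/d$, and Theorem~\ref{thm:balance} gives a preconditioner of cost $32rd=O(n\ell)$. It is $r$-balanced except with probability $\delta$, and we condition on this. For the analysis, let $\cP=\Split(U)$. The assumption on $n$ gives $t^4\log(1/\delta)\le t^5=O(n)$. By Theorem~\ref{thm:split}, except with probability $3\delta$,
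\begin{equation}\label{eq:good}
\cP\text{ is regular},\qquad\max_{C\in\cP}|C|\le t,\qquad\sum_{C\in\cP}|C|^4=O(n).
\end{equation}
We will build $\cW$, without looking at $U$, so that
\begin{equation}\label{eq:block}
\|\vec v\|_\cW\le O(\sqrt\ell)\,|C|^2\|\vec v\|\qquad\text{for all }C\in\cP,\ \vec v\in V_C .
\end{equation}
This is enough. Any $\vec z\in V_U$ is a sum $\sum_C\vec v_C$ with $\vec v_C\in V_C$. By Cauchy--Schwarz and \eqref{eq:regular},
\[
\|\vec z\|_\cW\le O(\sqrt\ell)\Big(\sum_C|C|^4\Big)^{1/2}\Big(\sum_C\|\vec v_C\|^2\Big)^{1/2}=O(\sqrt{n\ell})\,\|\vec z\| .
\]

\emph{Part (a).} Include $V_C$ for every $C$ with $1\le|C|\le t$, at price $\sqrt{|C|\log(2d/\delta)}$. This is a $\delta$-dictionary, because $\sum_{s\ge1}d^s(\delta/2d)^s\le\delta$. It has size $d^{O(t)}$, and \eqref{eq:block} is immediate.

\emph{Part (b): the dictionary.} Draw $h=\lceil2\alpha^{-t}\log(d/\delta)\rceil$ independent sets $T\sim\mu_p$ and run $\Split$ on each. Keep those whose partition is regular. For each kept $T$, add the following subspaces to $\cW$.
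\begin{enumerate}
\item For each block $B$ of $T$, add $V_B$.
\item For each $j\in[d]$ and $1\le s\le t$, write $\Pj_T\vec z_j=\sum_B\vec g_B$ with $\vec g_B\in V_B$. Let $\vec g_{T,j,s}$ be the sum of the $s$ longest of these components, or of all of them if there are fewer. Add the span of $\vec z_j-\vec g_{T,j,s}$.
\end{enumerate}
There are at most $hd(t+1)$ subspaces, each of dimension at most $\ell$. Give each the price $c=\sqrt{\ell+\log(hd(t+1)/\delta)}=O(\sqrt\ell)$. This is a $\delta$-dictionary. Since $h=e^{O(t^2)}\log d$, it is built within the stated time.

\emph{Part (b): each block is served by a kept set.} Define
\[
f_{j,s}(T)=\min\{\dist(\vec z_j,V_D):\ D\subseteq T\setminus\{j\},\ |D|\le s\}.
\]
Call $(j,s)$ \emph{unlucky} if $\Pr_{T\sim\mu_p}[f_{j,s}(T)\le f_{j,s}(U)]<\alpha$. As $U$ and $T$ have the same law, a fixed pair is unlucky with probability at most $\alpha$. This event is independent of whether $j\in U$. Hence, except with probability $dt\cdot p\alpha=\delta$, no pair with $j\in U$ and $s\le t$ is unlucky.

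Fix such a $U$ and a partition $\cP$ satisfying \eqref{eq:good}. Let $C\in\cP$ have size $s$. The function $f_{j,s}(T)$ can only decrease as $T$ grows. By Harris's inequality, with probability at least $\alpha^t$ a set $T\sim\mu_p$ satisfies
\begin{equation}\label{eq:serve}
f_{j,s}(T)\le f_{j,s}(U)\le\dist(\vec z_j,V_{C\setminus\{j\}})\qquad\text{for all }j\in C .
\end{equation}
A sampled set is discarded with probability at most $2de^{-\ell}\le\alpha^t/2$. So the probability that no kept set satisfies \eqref{eq:serve} is at most $e^{-h\alpha^t/2}\le\delta/d$. Except with probability $\delta$, every block of $\cP$ therefore has such a set.

\emph{Part (b): proof of \eqref{eq:block}.} Fix $C$, its size $s$, and a kept $T$ satisfying \eqref{eq:serve}. We first check that
\begin{equation}\label{eq:threshold}
\|\vec z_j-\vec g_{T,j,s}\|\le\sqrt3\,f_{j,s}(T).
\end{equation}
Let $\Delta$ be the sum of $\|\vec g_B\|^2$ over the omitted components. By regularity, $\|\Pj_T\vec z_j-\vec g_{T,j,s}\|^2\le3\Delta/2$. If $D\subseteq T$ has size at most $s$, any $\vec g'\in V_D$ involves at most $s$ blocks, so $\|\Pj_T\vec z_j-\vec g'\|^2\ge\Delta/2$. Adding $\|\vec z_j-\Pj_T\vec z_j\|^2$ to both squared distances gives \eqref{eq:threshold}.

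Now let $\vec v=\sum_{j\in C}w_j\vec z_j$. For each $j\in C$ we have $|w_j|\dist(\vec z_j,V_{C\setminus\{j\}})\le\|\vec v\|$. Write
\[
\vec v=\sum_{j\in C}w_j(\vec z_j-\vec g_{T,j,s})+\vec v',\qquad\vec v'=\sum_{j\in C}w_j\vec g_{T,j,s}.
\]
Each of the first $s$ terms lies in a subspace of $\cW$. By \eqref{eq:serve} and \eqref{eq:threshold}, it has norm at most $\sqrt3\|\vec v\|$. It follows that $\|\vec v'\|\le3s\|\vec v\|$. The vector $\vec v'$ involves at most $s^2$ blocks of $T$, so regularity and Cauchy--Schwarz give $\|\vec v'\|_\cW\le\sqrt2\,cs\|\vec v'\|$. In total $\|\vec v\|_\cW\le6cs^2\|\vec v\|$, which is \eqref{eq:block}. The failure probabilities sum to $6\delta$.
\end{proof}

\section{Phase 3: Solving SLR with a Good Dictionary}
This step adapts the partially constrained least-squares program of \cite{CMS25} to the norm $\|\cdot\|_\cW$.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
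Let $W_0$ be spanned by the eigenvectors of $\vec M$ with eigenvalue below $1/2$, and let $\bm\Pi$ project onto it. Then $\dim W_0\le2m$. Put
\[
\vec L=\vec M^{-1/2}(\Id-\bm\Pi),\qquad\bm\Phi=\X\Xt^{-1}/\sqrt N,
\]
so that $\|\vec L\|\le\sqrt2$ and $\|\bm\Phi\|\le1$. Define the symmetric convex set
\[
\mathcal K=\{\vec u+\vec L\vec z:\ \vec u\in W_0,\ \|\vec u\|\le\sqrt2,\ \|\vec z\|_\cW\le\sqrt2R\}.
\]
The algorithm finds $\widehat{\vec v}\in\mathcal K$ minimizing $\|\vec y/\sqrt N-\bm\Phi\widehat{\vec v}\|$ and outputs $\hyp=\Xt^{-1}\widehat{\vec v}$. This is a second-order cone program of size $\poly(N,d,|\cW|)$.

Let $\vec v^*=\Xt\wopt$ and $\vec z^*=\vec M^{1/2}\vec v^*=\sum_jw^*_j\vec z_j$. Both have norm at most $\sqrt2$, and $\vec v^*=\bm\Pi\vec v^*+\vec L\vec z^*$. The support of $\wopt$ is $R$-covered, so $\vec v^*\in\mathcal K$. Comparing the objective at $\widehat{\vec v}$ and $\vec v^*$ gives
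\begin{align*}
\err&=\|\bm\Phi(\widehat{\vec v}-\vec v^*)\|^2\le\frac4{\sqrt N}\sup_{\vec v\in\mathcal K}\langle\bm\Phi^\top\bm\xi,\vec v\rangle\\
&\le\frac{4\sqrt2}{\sqrt N}\Big(\|\bm\Pi\bm\Phi^\top\bm\xi\|+R\max_{W\in\cW}\frac{\|\bm\Pi_W\vec L^\top\bm\Phi^\top\bm\xi\|}{c_W}\Big),
\end{align*}
where $\bm\Pi_W$ projects onto $W$.

Suppose $\bm\xi'$ is $\sigma'$-sub-gaussian and $\dim W\le c^2$. A union bound over a $1/2$-net of the unit sphere of $W$ gives
\[
\Pr[\|\bm\Pi_W\bm\xi'\|>6\sigma'c]\le5^{c^2}\cdot2e^{-9c^2/2}\le2e^{-c^2}.
\]
Both $\bm\Phi^\top\bm\xi$ and $\vec L^\top\bm\Phi^\top\bm\xi$ are $\sqrt2\sigma$-sub-gaussian. Apply the bound to $W_0$ with $c^2=2m+\log(1/\delta)$, and to each $W\in\cW$ with $c=c_W$. The total failure probability is at most $4\delta$, and the resulting event does not involve $\wopt$.
\end{proof}

\section{The Dependent Support Setting}

\subsection{Bounded Pair Probabilities}
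If we can afford cost of order $k^2$, it is enough to balance single columns, and no blocks are needed.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $\delta'=\delta/5$ and $\lambda=8\Lambda k^2/\delta'$. If $\lambda>d/2$, apply Theorem~\ref{thm:reg} with $\vec M=\Id$ and the single subspace $\R^d$ at price $R=\sqrt{d+\log(1/\delta')}$.

Otherwise apply Lemma~\ref{lem:tyler} to the list of all singletons. The resulting preconditioner has cost at most $\lambda$. The matrix $\overline\Pj=\frac1d\sum_j\Pj_{\{j\}}$ has trace $1$ and norm at most $2/\lambda$. Let $\vec G$ be the Gram matrix of the unit vectors $\vec z_j/\|\vec z_j\|$ for $j\in S$. In Frobenius norm,
\[
\E\|\vec G-\Id\|_F^2=\sum_{i\ne j}\Pr[i,j\in S]\tr(\Pj_{\{i\}}\Pj_{\{j\}})\le\Lambda k^2\tr\big(\overline\Pj^{\,2}\big)\le\frac{2\Lambda k^2}\lambda=\frac{\delta'}4 .
\]
So $\vec G\succeq\Id/2$ with probability at least $1-\delta'$. Let $\cW$ consist of the $d$ lines $V_{\{j\}}$, each at price $\sqrt{\log(d/\delta')}$. When $\vec G\succeq\Id/2$, Cauchy--Schwarz shows that $S$ is $R$-covered with $R^2=2k\log(d/\delta')$. Theorem~\ref{thm:reg} now gives the result, since $k\log(1/\delta')\le\lambda$.
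\end{proof}

\subsection{Spread Supports}
Failing to be covered is preserved under taking supersets. We can therefore transfer Theorem~\ref{thm:dict} from $\mu_p$ to spread distributions, using the connection between spread and thresholds found in \cite{ALWZ21,FKNP21}. We quote it in the following form.

\begin{theorem}[{\cite[Theorem 1.1]{PP24}}]\label{thm:pp}
There is a universal constant $K$ such that the following holds. Let $\mathcal F$ be a nontrivial family of subsets of a finite set, closed under supersets, whose minimal members have size at most $k$. Suppose that $\sum_{A\in\mathcal G}\theta^{|A|}>1/2$ for every family $\mathcal G$ such that each member of $\mathcal F$ contains a member of $\mathcal G$. If $K\theta\log(2k)\le p\le1$, then a random set containing each element independently with probability $p$ lies in $\mathcal F$ with probability at least $1/2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
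Let $\delta'=\delta/28$, $\theta=\Lambda k/d$ and $n=K\Lambda k\log(2k)+\log^5(1/\delta')$. Apply Theorem~\ref{thm:dict} with $(n,\delta')$, using (b) if $\log^2(\Lambda k/\delta)\le\log d$ and (a) otherwise. If $n\ge d$, that algorithm covers every set, so assume $p=n/d<1$.

Fix the output of the algorithm. Let $x$ be the probability that $S$ is not $R$-covered, and let $x'$ be the same probability for $U\sim\mu_p$. We claim that $x\le4x'$.

Suppose $x>0$, and take $h=\lceil1/x\rceil\le2/x$ disjoint copies of $[d]$. Let $\mathcal F$ consist of the sets that contain, within some copy, an uncovered set of size at most $k$. Draw $S$ conditioned on being uncovered, and place it in a uniformly random copy. The resulting set $S'$ always lies in $\mathcal F$. For every non-empty $A$,
\[
\Pr[A\subseteq S']\le\frac{\theta^{|A|}}{hx}\le\theta^{|A|}.
\]
By a union bound, every $\mathcal G$ as in Theorem~\ref{thm:pp} has $\sum_{A\in\mathcal G}\theta^{|A|}\ge1$. That theorem and a union bound over the copies give $1/2\le hx'$, which proves the claim.

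Averaging over the coins, $S$ is uncovered with probability at most $24\delta'$. Theorem~\ref{thm:reg} completes the proof.
\end{proof}

\section{Lower Bounds for Random Supports}
The minimax bound of \cite{RWY11} concerns worst-case supports. For completeness, we check that the standard Fano argument also applies to uniform ones.

\begin{theorem}\label{thm:lower}
Let $d\ge16k$, and suppose $n_0=\min\{N,k\log(d/k)\}$ exceeds a universal constant. There exist $\X\in\{\pm1\}^{N\times d}$ and $\gamma\in(0,1)$ with the following property. Let $S$ be a uniform $k$-set, $\wopt=\gamma\vec1_S/\sqrt k$ and $\bm\xi\sim\mathcal N(\vec0,\sigma^2\Id)$. For every estimator, with probability at least $1/2$, the vector $\wopt$ is admissible and the prediction error is $\Omega(\min\{1,\sigma^2n_0/N\})$.
\end{theorem}

\begin{proof}
Let $\X$ have independent uniform signs, and write $\bm\theta_S=\X\vec1_S/\sqrt k$. Two independent supports $S,S'$ share at least $k/2$ elements with probability at most $2^k(k/d)^{k/2}\le(k/d)^{k/4}$. If they share fewer, the coordinates of $\bm\theta_S-\bm\theta_{S'}$ are independent Rademacher sums of variance at least $1$. By the Paley--Zygmund inequality, each has absolute value at least $1/2$ with probability at least $3/16$. A Chernoff bound then shows that
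\[
\psi=\Pr_{S,S'}\big[\|\bm\theta_S-\bm\theta_{S'}\|^2\le N/64\big]
\]
has expectation $e^{-\Omega(n_0)}$ over $\X$. By Markov's inequality we can fix $\X$ with $\psi\le e^{-\Omega(n_0)}$ and $\E_S\|\bm\theta_S\|^2\le3N$.

Any fixed ball of radius $\sqrt N/16$ contains $\bm\theta_S$ with probability at most $\sqrt\psi$. The mutual information between $S$ and $\vec y$ is at most $3\gamma^2N/(2\sigma^2)$. By Fano's inequality, an estimator has error at most $\gamma^2/256$ with probability at most
\[
\frac{3\gamma^2N/(2\sigma^2)+\log2}{\log(1/\sqrt\psi)} .
\]
This is at most $1/4$ when $\gamma^2$ is a small constant times $\min\{1,\sigma^2n_0/N\}$. By Markov's inequality, $\wopt$ is inadmissible with probability at most $3\gamma^2\le1/4$.
\end{proof}

\section{Conclusions}
On a uniformly random support, $O(k\log d)$ samples give constant prediction error for every design, in polynomial time for $k$ up to order $e^{\sqrt{\log d}}$ and in quasi-polynomial time beyond. With $O(k^2+k\log d)$ samples, a bound on pair probabilities is all the randomness that is needed.

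Three questions remain open here. The first is whether $O(k\log d)$ samples suffice in polynomial time for all $k$. The only superpolynomial ingredient in part (b) of Theorem~\ref{thm:dict} is the factor $\alpha^{-t}$ from Harris's inequality. The second is whether the same dependence on $k$ and $d$ can be combined with a $1/\epsilon$ dependence on the accuracy. The third is whether our bound extends to the population error for Gaussian designs with unknown covariance.

\end{document}
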